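# Two Is the Integrality Gap Threshold for Cost-Independent Formulations of Minimum Spanning Tree Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of removing a minimum-cost set of edges from a weighted graph so that every remaining spanning tree has weight at least $r$. The integer programs of Wei, Walteros and Mahdavi Pajouh for this problem have constraints that do not depend on the removal costs, and their linear relaxations can be off by a factor linear in the number $n$ of vertices. We determine how strong a cost-independent linear formulation of moderate size can be. For every fixed $\varepsilon>0$, every instance, with arbitrary weights, has such a formulation with integrality gap at most $2+\varepsilon$ and quasi-polynomially many inequalities. This is an existence result, and we do not give an efficient construction. Conversely, a gap of $2-\varepsilon$ requires $2^{n^{\delta}}$ inequalities, for some $\delta=\delta(\varepsilon)>0$, on a family of instances with weights 0 and 1. The lower bound uses no complexity assumption. It also holds for minimum $k$-cut with $k$ linear in $n$, where it matches the gap of the Naor–Rabani relaxation.

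**Keywords:** Network Interdiction, Minimum Spanning Tree, Extended Formulations, Integrality Gap, Minimum $k$-Cut.

## 1 Introduction and Motivation

We study a game on a weighted graph in which an attacker deletes edges and a defender then builds a minimum spanning tree from what is left. Each deletion has a cost. The attacker seeks the cheapest way to force the defender's tree to weigh at least a given amount $r$.

Integer programming methods for this game depend on the bounds that their linear relaxations provide. Wei et al. (2021) compared three formulations and derived facet-defining inequalities to strengthen them. Their work raises the question of where this process ends: how strong can a formulation become before its size is prohibitive?

We show that the threshold is an integrality gap of two. We allow arbitrary auxiliary variables and arbitrary linear constraints. We require only that the removal costs appear in the objective and not in the constraints, as is the case for the formulations of Wei et al. (2021).

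### 1.1 Previous Work

Most approximation results concern the version in which the attacker has a budget and maximizes the weight of the defender's tree. Frederickson and Solis-Oba (1999) obtained a logarithmic ratio, Zenklusen (2015) obtained 14, and Linhares and Swamy (2017) obtained 4. Luo et al. (2026) recently reached $2+\varepsilon$ by combining cut enumeration with Lagrangian rounding. They also showed that 2 cannot be beaten under the Small Set Expansion Hypothesis.

For the minimum-cost version, Ostrovsky et al. (2025) gave an $O(\log n)$-approximation. Weninger and Fukasawa (2024) developed an exact combinatorial algorithm. These results use the costs throughout, so they do not provide formulations in our sense.

With weights 0 and 1, the problem contains minimum $k$-cut. The relaxation of Naor and Rabani (2001) for $k$-cut has integrality gap $2(1-1/n)$ (Chekuri et al. 2006, 2020), and it can be written with polynomial size (Martin 1991). Manurangsi (2018) proved hardness within $2-\varepsilon$, again under the Small Set Expansion Hypothesis.

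The size of a formulation is governed by nonnegative rank (Yannakakis 1991, Braun et al. 2015) and by communication protocols (Faenza et al. 2015). Bazzi et al. (2018) used this connection and monotone circuits to obtain quasi-polynomial formulations with constant gap for minimum knapsack; see also Fiorini et al. (2021).

In the other direction, Chan et al. (2016) and Kothari et al. (2017) converted Sherali–Adams gaps for constraint satisfaction problems into lower bounds for all linear programs. Their arguments place a hard instance on a small subset of the variables and leave the others out of the objective. This does not carry over directly to our problem, because vertices left out of the objective can be cut off for free.

### 1.2 Our Contributions

1. We prove that every instance has a cost-independent formulation with gap at most $2+\varepsilon$ and size $2^{O(\varepsilon^{-4}\log^5N)}$, where $N$ is the binary length of the instance (Theorem 1). The proof simulates the step of guessing part of an optimal attack, which a formulation cannot perform because it does not know the costs. It establishes existence only.

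2. We prove that gap $2-\varepsilon$ requires size $2^{n^{\delta}}$, already for simple graphs with weights 0 and 1 (Theorem 2). The proof transfers a Sherali–Adams type gap to arbitrary formulations without leaving any vertex unused.

3. We extend the lower bound to minimum $k$-cut with $k$ linear in $n$, and to cost-dependent branching on edge variables up to depth $n^\delta$ (Corollaries 1 and 2).

Section 2 defines the problem and recalls the tools we use. Section 3 presents the upper bound, Section 4 presents the lower bound, and Section 5 discusses what remains open. The proofs are collected in Appendix A.

## 2 Problem Definition

An *instance* consists of a simple connected graph $G=(V,E)$ with $V=\{1,\dots,n\}$ and $m$ edges, nonnegative integer weights $w$, and an integer $r$ larger than the weight of a minimum spanning tree. Rational data can be brought to this form by shifting and scaling. Let $N\ge n+m+\log_2 r$ be the encoding length of the instance. The cost vector $c\in\mathbb R^E_{\ge0}$ is not part of the instance. We write $c(S)=\sum_{e\in S}c_e$.

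### 2.1 Attacks and Weight Levels

An attack $S\subseteq E$ is *feasible* if $(V,E\setminus S)$ has no spanning tree of weight less than $r$. Let $\mathrm{OPT}(c)$ be the minimum cost of a feasible attack.

Let $0=t_1<\dots<t_L<t_{L+1}=r$, where $t_2,\dots,t_L$ are the distinct weights strictly between $0$ and $r$. For each *level* $\ell\le L$, put
$$d_\ell=t_{\ell+1}-t_\ell,\qquad E_\ell=\{e\in E:w_e\le t_\ell\}.$$
Let $\Pi_\ell(S)$ be the partition of $V$ into the components of $(V,E_\ell\setminus S)$. Then $S$ is feasible if and only if
$$\sum_{\ell}d_\ell\,\big(|\Pi_\ell(S)|-1\big)\ge r. \tag{1}$$
Indeed, if $|\Pi_L(S)|=1$, Kruskal's algorithm shows that the sum is the weight of a minimum spanning tree of $(V,E\setminus S)$. Otherwise the sum is at least $r$, and every remaining spanning tree has an edge of weight at least $r$.

### 2.2 Formulations and Their Gaps

**Definition 1 (Formulation).** A *formulation* of an instance is a polytope $Q\subseteq[0,1]^E$ that contains the incidence vector of every feasible attack. Its *size* is the least number of inequalities in a linear system whose solution set projects onto $Q$. Its *gap* is the least $\gamma$ such that
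$$\mathrm{OPT}(c)\le\gamma\min_{x\in Q}c^{\top}x\qquad\text{for all }c\ge0 .$$

By continuity, it suffices to check positive $c$. If the gap is finite, the integer points of $Q$ are exactly the feasible attacks. To see that an infeasible attack is excluded, give its edges cost zero and all other edges cost one.

**Remark 1.** The relaxations of Wei et al. (2021) have gap $\Omega(n)$. Take a star with $2k$ edges of weight 0 and cost 1. Join a new vertex to all its vertices by edges of weight 1 and cost $2k$, and let $r=k+1$. Then $\mathrm{OPT}(c)=k$.

Every spanning tree of weight less than $r$, and every critical edge set in their sense, contains at least $k+1$ star edges. Put $x_e=2/(k+1)$ on the star and $x_e=0$ elsewhere. This point satisfies their spanning tree, cactus and edge set inequalities, and by their Corollary 1 it lies in the projection of their extended formulation. Its cost is less than 4.

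### 2.3 Formulations from Communication Protocols

For cost vectors $c$ and feasible attacks $S$, let
$$M_\gamma(c,S)=c(S)-\mathrm{OPT}(c)/\gamma .$$
The *nonnegative rank* of such a function is the least $R$ for which it can be written as $\sum_{j=1}^Ru_j(c)v_j(S)$ with $u_j,v_j\ge0$.

**Lemma 1 (Yannakakis 1991, Braun et al. 2015).** *If there is a formulation of size $R$ and gap at most $\gamma$, then $M_\gamma$ has nonnegative rank at most $R+1$. If $M_\gamma$, restricted to positive $c$, has nonnegative rank $R$, then there is a formulation of size at most $R+2m$ and gap at most $\gamma$.*

In a *protocol*, two players who know the instance exchange bits. Alice holds $c$ and may use private randomness. Bob holds a feasible attack $S$. At the end Alice outputs a nonnegative number, and we say that the protocol *computes* its expectation.

A function computed with $k$ bits has nonnegative rank at most $2^k$, because each transcript contributes one product $u(c)v(S)$ (Faenza et al. 2015). We use three simple facts.

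- If Alice knows a vector $a\ge0$, then $a(S)$ is computed with $O(\log m)$ bits, by asking about a random edge.
- A nonnegative combination of computed functions, with coefficients known to Alice, is computed by selecting one term at random and rescaling.
- The probability of any event that Alice observes in a protocol is computed by that protocol.

We also use the following consequence of the monotone circuits of depth $O(\log^2 I)$ for weighted threshold functions on $I$ variables.

**Lemma 2 (Karchmer and Wigderson 1990, Beimel and Weinreb 2006).** *Suppose both players know nonnegative weights on $I$ items and a threshold. Bob holds a set whose weight is at least the threshold, and Alice holds a set whose weight is below it. With $O(\log^2I)$ bits, they can find an item that is in Bob's set and not in Alice's.*

## 3 A Formulation with Integrality Gap $2+\varepsilon$

**Theorem 1.** *For every $\varepsilon\in(0,1]$, every instance has a formulation of size $2^{O(\varepsilon^{-4}\log^5N)}$ and gap at most $2+\varepsilon$.*

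We obtain gap $2+10\varepsilon$ for $\varepsilon\le1/15$, which suffices after rescaling $\varepsilon$. Throughout this section $c$ is positive, and
$$h=\lceil\log_2n\rceil,\qquad \sigma=\frac{\varepsilon\,\mathrm{OPT}(c)}{24h^2},\qquad B=\frac{1-3\varepsilon}{2}\,\mathrm{OPT}(c).$$

### 3.1 Clusters and Guesses

A *cluster* at level $\ell$ is a maximal vertex set $K$ such that every cut of the subgraph of $(V,E_\ell)$ induced by $K$ costs at least $\sigma$. These are the strong components of Benczúr and Karger (2015). They form a partition $\mathcal K_\ell$ of $V$, and $\mathcal K_\ell$ refines $\mathcal K_{\ell+1}$.

**Lemma 3.** *The following statements hold.*

1. *For any $j\ge1$ clusters at level $\ell$, the edges of $E_\ell$ that join two of them have total cost at most $\sigma(j-1)$.*
2. *There is a random forest $T$ with $\Pr[e\in T]\le2c_e/\sigma$ for all $e$, such that, for all $\ell$ and $K\in\mathcal K_\ell$, the induced subgraph $T[K]$ is a spanning tree of $K$ with edges in $E_\ell$.*

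Thus a cheap attack contains few edges of $T$ on average, and its effect inside the clusters has a short description.

**Definition 2 (Guess).** A *guess* is a sequence $\mathcal C=(\mathcal C_1,\dots,\mathcal C_L)$ of partitions of $V$, each refining the next, such that $\mathcal C_\ell$ refines $\mathcal K_\ell$. Its set $Y$ of *predicted edges* consists of the edges $e$ such that, for some $\ell$, we have $e\in E_\ell$ and the ends of $e$ lie in one class of $\mathcal K_\ell$ but in different classes of $\mathcal C_\ell$.

### 3.2 A Dual Bound for Each Guess

Given a guess, delete $Y$ from $(V,E_\ell)$ and contract the classes of $\mathcal C_\ell$. A *fractional forest at level $\ell$* is a convex combination of incidence vectors of forests of the resulting multigraph.

**Proposition 1.** *Let $\mathcal C$ be a guess with $\sum_\ell d_\ell(|\mathcal C_\ell|-1)\ge r$ and $c(Y)<\mathrm{OPT}(c)$. There are $\lambda>0$, $D\in[1,r]$, and a fractional forest $f_\ell$ at each level, such that*
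$$\sum_\ell d_\ell f_\ell\le\lambda c, \tag{2}$$
$$\sum_\ell d_\ell\big(|\mathcal C_\ell|-1-f_\ell(E)\big)=r-D, \tag{3}$$
$$c(Y)+2D/\lambda\ge(1-\varepsilon)\,\mathrm{OPT}(c). \tag{4}$$

Conditions (2) and (3) certify that a feasible attack agreeing with the guess costs at least $c(Y)+D/\lambda$. Condition (4) says that this is nearly half of the optimum or more.

As in Zenklusen (2015), Linhares and Swamy (2017) and Luo et al. (2026), the proof interpolates between two nested Lagrangian solutions. The additional step is a doubling argument, which bounds the additive cost of the interpolation by $O(\sigma\log^2n)$.

### 3.3 Testing and Correcting a Guess

An algorithm could enumerate the edges that an optimal attack removes from $T$, in the manner of Karger (2000). In a protocol, however, Alice alone knows $T$ and Bob alone knows $S$. Finding $T\cap S$ is a set intersection problem, which in general needs too many bits. We therefore correct a guess only when its errors affect the bound.

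**Definition 3 (Discrepancy).** A *discrepancy* between $\mathcal C$ and $S$ is a triple $(\ell,u,v)$ such that $u$ and $v$ lie in one cluster at level $\ell$ and are together in exactly one of $\mathcal C_\ell$ and $\Pi_\ell(S)$.

**Proposition 2.** *Suppose Alice holds $c$ and any guess, and Bob holds a feasible attack $S$. There is a test using $O(\log N\log(N/\varepsilon))$ bits that gives Alice either a discrepancy or no result. If $p$ is the probability that it gives a discrepancy, then*
$$c(S)-B(1-p)$$
*can be computed with $O(\log N\log(N/\varepsilon))$ bits.*

For the guesses we use, each discrepancy leads to a new edge of $T\cap S$. Hence, when $S$ is cheap, most tests in a long sequence find nothing. Averaging over the sequence, as in the conversion of mistake bounds into error bounds in learning theory (cf. Littlestone 1989), yields Theorem 1.

## 4 A Matching Lower Bound

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. For infinitely many $n$, there is an instance on $n$ vertices with weights in $\{0,1\}$ for which every formulation with gap at most $2-\varepsilon$ has size at least $2^{n^\delta}$.*

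### 4.1 The Instances

Let $\theta=\varepsilon/6$. Choose $q=2^b$ and $\Delta$, with $\Delta-1$ a prime congruent to 1 modulo 4, so that
$$(1-2/\sqrt\Delta)(1-1/q)\ge1-\theta .$$
Put $\Sigma=\mathbb F_2^b$. We use two results on expanders.

- For infinitely many $\nu$, there is a $\Delta$-regular graph $H_0$ on $[\nu]$ with girth at least $\frac12\log_\Delta\nu$ and second largest eigenvalue at most $2\sqrt{\Delta-1}$ (Lubotzky et al. 1988).
- Every $\Delta$-regular graph has a 2-lift whose new eigenvalues are at most $2\sqrt{\Delta-1}$ (Marcus et al. 2015).

After $b$ lifts we obtain a $\Delta$-regular graph $H$ on $W=[\nu]\times\Sigma$ with the same girth and eigenvalue bounds. Each edge $ij$ of $H_0$ becomes a perfect matching between $\{i\}\times\Sigma$ and $\{j\}\times\Sigma$. A labeling $z\in\Sigma^\nu$ *violates* $ij$ if $(i,z_i)$ and $(j,z_j)$ are not adjacent in $H$. Let $\varphi(z)$ be the fraction of edges of $H_0$ that $z$ violates.

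The instance is the complete graph on $W$ with weights 0, together with an apex vertex joined to all of $W$ by edges of weight 1. We set $r=\nu+1$. Thus $n=q\nu+1$.

For $y\in\Sigma^\nu$, let $S_y$ consist of all edges of weight 0 that meet $\{(i,y_i):i\in[\nu]\}$. This attack splits $W$ into $\nu+1$ components, so it is feasible.

For a permutation $\pi$ of $[\nu]$ and $a\in\Sigma^\nu$, place a copy of $H$ on $W$ through the map $(i,s)\mapsto(\pi(i),s+a_i)$. Let $c^{\pi,a}$ equal 1 on this copy, 0 on the other edges inside $W$, and $\Delta\nu$ on the apex edges.

**Lemma 4.** *We have $\mathrm{OPT}(c^{\pi,a})\ge(1-\theta)\Delta\nu$, and*
$$c^{\pi,a}(S_y)=\frac{\Delta\nu}{2}\big(1+\varphi(z)\big),\qquad\text{where }z_i=y_{\pi(i)}+a_i. \tag{5}$$

### 4.2 Local Distributions

No labeling has small $\varphi$, but this cannot be detected on a small part of $H_0$. Let $\kappa=\lfloor\frac1{10}\log_\Delta\nu\rfloor$. Call two vertices of $H_0$ *close* if their distance is at most $\kappa$. Each vertex is close to at most $2\nu^{1/10}$ vertices.

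**Proposition 3.** *There is $\delta_0>0$ such that, for large $\nu$, each set $I\subseteq[\nu]$ with $|I|\le\nu^{\delta_0}$ carries a distribution $\mu_I$ on $\Sigma^I$ with the following properties.*

1. *If $I'\subseteq I$, then $\mu_{I'}$ is the marginal of $\mu_I$.*
2. *If $i\in I$ is close to no other vertex of $I$, then $z_i$ is uniform and independent of the other labels.*
3. *Each edge of $H_0$ inside $I$ is violated with probability at most $\theta$.*

The construction follows Charikar et al. (2009). We include a short proof that uses only the girth.

### 4.3 From Local Distributions to Arbitrary Formulations

Fix a positive $\delta_1<\min\{\delta_0,1/(5b+5)\}$, and let $t=\lfloor\nu^{\delta_1}\rfloor$. For $\alpha\in\Sigma^\nu$, let $\chi_\alpha(z)=(-1)^{\alpha\cdot z}$, and let $|\alpha|$ be the number of indices $i$ with $\alpha_i\ne0$.

Define $\Psi=\sum_\alpha\hat\Psi(\alpha)\chi_\alpha$, where $\hat\Psi(\alpha)$ is the mean of $\chi_\alpha$ under $\mu_{\operatorname{supp}\alpha}$ if $|\alpha|\le2t$, and is zero otherwise. For uniform $z$, Proposition 3 gives
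$$\mathbb E[\Psi(z)]=1,\qquad\mathbb E[\Psi(z)\varphi(z)]\le\theta. \tag{6}$$

The function $\Psi$ takes negative values. The main step shows that it is nevertheless almost nonnegative on every product set.

**Proposition 4.** *Let $\pi,a,y$ be independent and uniform, and define $z$ by (5). For large $\nu$, every set $A$ of pairs $(\pi,a)$ and every set $A'\subseteq\Sigma^\nu$ satisfy*
$$\mathbb E\big[\Psi(z)\,\mathbf 1_A(\pi,a)\,\mathbf 1_{A'}(y)\big]\ge-3\cdot2^{-t/2}.$$

The proof splits $A$ into well-spread pieces, in the manner of Göös et al. (2016) and Kothari et al. (2017). It then uses a Fourier estimate of the kind that Gavinsky et al. (2008) used for hidden matchings. Property 2 makes $\hat\Psi$ sparse, and this sparsity takes the place of the unused variables in earlier arguments.

Theorem 2 follows, as do two further statements.

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and infinitely many pairs $(n,k)$, with $k=\Theta(n)$, such that the following holds. If a polyhedron contains all $k$-cuts of $K_n$ and has gap at most $2-\varepsilon$ for all nonnegative costs, then every extended formulation of it has at least $2^{n^\delta}$ inequalities.*

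**Corollary 2.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following holds for all large instances of Section 4.1. For every formulation of size at most $2^{n^\delta}$, there is a cost vector $c\ge0$ such that every tree of depth at most $n^\delta$ that branches on the variables $x_e$ has a leaf whose relaxation has value less than $\mathrm{OPT}(c)/(2-\varepsilon)$.*

## 5 Concluding Remarks

For cost-independent linear formulations of minimum spanning tree interdiction, quasi-polynomial size suffices for every fixed gap above two. No size of the form $2^{n^{o(1)}}$ suffices for a fixed gap below two.

We do not know whether gap $2+\varepsilon$ is attainable with polynomial size, or whether the formulation of Theorem 1 can be written down in time polynomial in its size. Theorem 2 does not cover constraints generated with knowledge of the costs. It also does not cover semidefinite formulations, and the optimal values of its instances are in fact certified by an eigenvalue bound.

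## A Mathematical Proofs

### Proof of Lemma 1

Suppose $Q$ has size $R$ and gap at most $\gamma$. By linear programming duality, on the lifted polyhedron the function $c^\top x-\mathrm{OPT}(c)/\gamma$ is a nonnegative combination of the $R$ slacks and the constant 1. Evaluating it at a fixed lift of each feasible attack gives the factorization.

Conversely, given a factorization, let $Q$ be the set of $x\in[0,1]^E$ for which some $v\in\mathbb R^R_{\ge0}$ satisfies
$$c^\top x-\mathrm{OPT}(c)/\gamma=\sum_ju_j(c)\,v_j\qquad\text{for all }c>0 .$$
These equations define an affine subspace, so finitely many of them suffice. The polytope $Q$ contains every feasible attack and has gap at most $\gamma$. ∎

### Proof of Lemma 3

The union of $j\ge2$ clusters induces a subgraph with a cut of cost less than $\sigma$. This cut splits no cluster, so the first statement follows by induction on its two sides.

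For the second statement, let $\mathcal K_0$ be the partition into singletons. For each $\ell$ and $K\in\mathcal K_\ell$, take the subgraph of $(V,E_\ell)$ induced by $K$ and contract the classes of $\mathcal K_{\ell-1}$. Every cut of the result costs at least $\sigma$. By the Tutte–Nash-Williams theorem, $2c/\sigma$ dominates a convex combination of its spanning trees (see Chekuri et al. 2020). Sample one such tree for each pair $(\ell,K)$, and let $T$ be their union.

The edges chosen up to level $\ell$ form spanning trees of the clusters at level $\ell$, and later edges join different such clusters. Each edge is a non-loop edge of at most one contracted graph, which gives the probability bound. ∎

### Proof of Proposition 1

**Step 1: the multiplier and the forests.** For $X\subseteq E\setminus Y$, let $\Pi'_\ell(X)$ be the finest partition that is coarser than both $\mathcal C_\ell$ and $\Pi_\ell(X\cup Y)$. Put
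$$g(X)=\sum_\ell d_\ell\big(|\Pi'_\ell(X)|-1\big).$$
By (1), the attack $X\cup Y$ is feasible whenever $g(X)\ge r$. The hypotheses therefore give $g(\emptyset)<r\le g(E\setminus Y)$.

We have $|\Pi'_\ell(X)|=|\mathcal C_\ell|-\operatorname{rk}_\ell(E\setminus(X\cup Y))$, where $\operatorname{rk}_\ell$ is the rank function of the contracted multigraph at level $\ell$. Hence $g$ is nondecreasing and supermodular.

Consider the maximizers of $g(X)-\lambda c(X)$. For large $\lambda$ the only maximizer is $\emptyset$, and for small $\lambda>0$ all maximizers have $g\ge r$. The set of $\lambda$ for which a given $X$ is a maximizer is closed. So some $\lambda>0$ has maximizers $X^-$ and $X^+$ with $g(X^-)<r\le g(X^+)$. By supermodularity their union is a maximizer, so we may assume $X^-\subseteq X^+$. Define
$$r'=r-g(X^-),\qquad D=r'+\lambda c(X^-).$$
Then $D\ge1$. Also $r-D$ is the maximum value, which is nonnegative, so $D\le r$.

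The vectors $\sum_\ell d_\ell f_\ell$ form the polymatroid of $\sum_\ell d_\ell\operatorname{rk}_\ell$. By Edmonds (1970), the maximum of $\sum_\ell d_\ell f_\ell(E)$ subject to (2) equals
$$\min_X\Big\{\lambda c(X)+\sum_\ell d_\ell\operatorname{rk}_\ell\big(E\setminus(X\cup Y)\big)\Big\}=\sum_\ell d_\ell\big(|\mathcal C_\ell|-1\big)-(r-D).$$
This gives (2) and (3). It remains to prove (4).

**Step 2: components are contracted soon after they form.** For a real *time* $s\in[t_\ell,t_{\ell+1})$, write $E(s)=E_\ell$, $\mathcal C(s)=\mathcal C_\ell$ and $\Pi^\pm(s)=\Pi'_\ell(X^\pm)$. Let $\eta=4\lambda\sigma h$.

**Claim 1.** *If $s_0\ge0$ and $s_1=s_0+\eta<r$, then $\Pi^-(s_0)$ refines $\mathcal C(s_1)$.*

*Proof.* For $s\le s_1$, let $G(s)$ be the multigraph whose nodes are the classes of $\mathcal C(s_1)$ and whose edges are those of $E(s)\setminus(Y\cup X^-)$ that join different nodes. Let $k(s)$ be its number of non-isolated nodes. This is nondecreasing in $s$.

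The edges of $G(s)$ are not in $Y$, so they join different clusters at time $s_1$. By Lemma 3, their total cost is at most $\sigma k(s)$.

Fix a node, and add to $X^-$ its incident edges in $G(s)$. The node is a union of classes of $\mathcal C(s')$ for every $s'\le s$. So the addition creates at least one more class at each time $s'\le s$ at which the node is not isolated in $G(s')$. Since $X^-$ is a maximizer, the measure of these times is at most $\lambda$ times the cost of the added edges. Summing over the nodes gives
$$\int_0^sk(s')\,ds'\le2\lambda\sigma\,k(s).$$

It follows that $k(s)\ge2k(s-4\lambda\sigma)$ for $4\lambda\sigma\le s\le s_1$. If $G(s_0)$ had an edge, then $k(s_1)\ge2^{h+1}>n$, which is impossible. So $G(s_0)$ has no edges, which proves the claim.

**Step 3: interpolation.** Order $V$ so that every class of every $\Pi^+(s)$ is an interval and, whenever classes merge, a largest one comes first. Let $\ell_v$ be the measure of the times at which $v$ is first in its class of $\Pi^+(s)$ but not first in its class of $\Pi^-(s)$. Since $\Pi^+(s)$ refines $\Pi^-(s)$,
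$$\Gamma:=\sum_v\ell_v=g(X^+)-g(X^-)=\lambda\,c(X^+\setminus X^-).$$
If $v$ is not first in $\Pi^-(s)$, Claim 1 shows that it is not first in $\Pi^+$ from time $s+\eta$ on. Thus $\ell_v\le\eta$.

Let $I$ be a cyclic interval of the order, and let $X_I$ be the set of edges of $X^+\setminus X^-$ with an end in $I$. Every class of $\Pi^+(s)$ contained in $I$ is also a class under the deletion $X^-\cup X_I$.

A class whose first vertex is in $I$, but which is not contained in $I$, contains the vertex that follows $I$. The first vertex of the class of that vertex changes only when the class at least doubles in size. It therefore takes at most $h+1$ values over time. Counting first vertices gives
$$g(X^-\cup X_I)\ge g(X^-)+\sum_{v\in I}\ell_v-(h+1)\eta. \tag{7}$$

Let $Z=r'+(h+1)\eta$. If $\Gamma\le Z$, then $X^+$ reaches $r$ at an extra cost of at most $Z/\lambda$ over $X^-$.

Otherwise, place consecutive arcs of lengths $\ell_v$ on a circle of length $\Gamma$. Choose a uniformly random arc of length $Z$, and let $I$ consist of the vertices whose arcs meet it. By (7), $g(X^-\cup X_I)\ge r$. Each vertex lies in $I$ with probability at most $(Z+\eta)/\Gamma$, so
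$$\mathbb E\,c(X_I)\le2\,c(X^+\setminus X^-)\,\frac{Z+\eta}{\Gamma}=\frac{2(Z+\eta)}{\lambda}.$$

In both cases,
$$\mathrm{OPT}(c)\le c(Y)+c(X^-)+\frac{2r'}{\lambda}+8\sigma h(h+2)\le c(Y)+\frac{2D}{\lambda}+\varepsilon\,\mathrm{OPT}(c).\qquad∎$$

### Proof of Proposition 2

The *leader* of a class is its smallest vertex in the numbering $1,\dots,n$. An *item* is a pair $(\ell,v)$ with $v\ne1$, and its weight is $d_\ell$. Let $I$ be the number of items.

Alice's set $\mathcal A$ consists of the items $(\ell,v)$ for which $v$ is a leader in $\mathcal C_\ell$. Bob's set $\mathcal B$ is defined in the same way from $\Pi_\ell(S)$. By (1), $d(\mathcal B)\ge r$. An item $(\ell,v)\in\mathcal B\setminus\mathcal A$ gives a discrepancy, because $v$ is separated in $\Pi_\ell(S)$ from the leader of its class in $\mathcal C_\ell$.

If $d(\mathcal A)<r$, Lemma 2 finds such an item. Then $p=1$, and the function to be computed is $c(S)$. We assume from now on that $d(\mathcal A)\ge r$.

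**The edge test.** Alice picks $e\in Y$ with probability $c_e/c(Y)$ and asks whether $e\in S$. If it is not, its ends give a discrepancy by the definition of $Y$. If $p_1$ is the probability of this event, then
$$c(S\cap Y)=c(Y)(1-p_1). \tag{8}$$
If $c(Y)\ge B$, this test suffices, since
$$c(S)-B(1-p_1)=c(S\setminus Y)+\big(c(Y)-B\big)(1-p_1).$$

Assume that $c(Y)<B$. Alice applies Proposition 1 and puts $B'=(1-\varepsilon)D/\lambda$. By (4), we have $c(Y)+B'\ge B$ and $D/\lambda\ge\sigma$. We give a second test, with discrepancy probability $p_2$, for which
$$c(S\setminus Y)-B'(1-p_2) \tag{9}$$
can be computed.

This will complete the proof. Alice runs the two tests with probabilities proportional to $c(Y)$ and $B'$. By (8), the function (9) then equals $c(S)-(c(Y)+B')(1-p)$, and she adds $(c(Y)+B'-B)(1-p)$.

**Reducing to small numbers.** The separation of large weights below follows Bazzi et al. (2018). An edge in the support of $f_\ell$ joins two clusters at level $\ell$, so it costs at most $\sigma$. By (2),
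$$\sum_\ell d_\ell f_\ell(E)\le\lambda\sigma m\le mD .$$
Alice announces a power of two $\Lambda\in[mD,2mD)$, using $O(\log N)$ bits. Put
$$d'_\ell=\min\{d_\ell,\Lambda\},\qquad d''_\ell=d_\ell-d'_\ell .$$
The vector $(d_\ell/d'_\ell)f_\ell$ is still a fractional forest, because its entries sum to at most 1 whenever $d'_\ell<d_\ell$. Let $F_\ell$ be a random forest with these marginals.

Say that a forest $F$ *absorbs* $v$ if $v$ is not a leader after the classes of $\mathcal C_\ell$ are merged along $F$. For an item $i=(\ell,v)$, put
$$\alpha_i=d'_\ell\Pr[F_\ell\text{ does not absorb }v],\qquad\beta_i=d'_\ell\,\mathbf 1[i\in\mathcal B].$$
By (3), $\sum_i\alpha_i=r-D-d''(\mathcal A)$.

Let $u=\varepsilon\Lambda/(8mI)$, so that $\varepsilon D/(8I)\le u\le\varepsilon D/(4I)$. Define
$$\tilde\alpha_i=\lceil\alpha_i/u\rceil,\qquad\tilde\beta_i=\lfloor\beta_i/u\rfloor,\qquad U=\lceil(1-\varepsilon)D/u\rceil .$$
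These integers have $O(\log(N/\varepsilon))$ bits. The players exchange $U$, $\sum_i\tilde\alpha_i$ and $\sum_i\tilde\beta_i$.

Suppose that $\sum_i(\tilde\beta_i-\tilde\alpha_i)<U$. Both players know $\vartheta=u(\sum_i\tilde\alpha_i+U-1+I)$, and
$$d'(\mathcal B)\le\vartheta\le\sum_i\alpha_i+(1-\varepsilon)D+2uI<r-d''(\mathcal A).$$
Thus $d''(\mathcal B)\ge r-\vartheta>d''(\mathcal A)$, and Lemma 2 finds an item of $\mathcal B\setminus\mathcal A$. In this case $p_2=1$, and (9) is $c(S\setminus Y)$.

**The forest test.** Suppose now that $\sum_i(\tilde\beta_i-\tilde\alpha_i)\ge U$. Place the items at the leaves of a fixed balanced binary tree. The *surplus* of a node is the positive part of the sum of $\tilde\beta_i-\tilde\alpha_i$ over the items below it.

Give the root a quota of $U$. Each node passes to its left child as much of its quota as that child's surplus allows, and passes the rest to its right child. By induction, no quota exceeds the corresponding surplus. So the leaf quotas $U_i$ satisfy
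$$\sum_iU_i=U,\qquad 0\le uU_i\le\max\{\beta_i-\alpha_i,0\}. \tag{10}$$
By exchanging partial sums along one path of the tree, the players can determine any given $U_i$, or sample $i$ with probability $U_i/U$. Either task takes $O(\log N\log(N/\varepsilon))$ bits.

The test samples an item $i=(\ell,v)$ in this way. By (10), $v$ is a leader in $\Pi_\ell(S)$, and $F_\ell$ absorbs $v$ with positive probability. Alice samples $F$ from the distribution of $F_\ell$ conditioned on absorbing $v$. She adds to $F$ a fixed star of artificial edges on each class of $\mathcal C_\ell$. She directs each resulting tree toward its smallest vertex.

The directed path from $v$ ends at a smaller vertex, which is outside the class of $v$ in $\Pi_\ell(S)$. A deterministic binary search, using $O(\log^2n)$ bits, finds an arc of this path with its tail inside that class and its head outside. If the arc is artificial, it gives a discrepancy. Otherwise it is an edge of $F\cap S$, and the test gives no result.

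**Computing (9).** For an item $i=(\ell,v)$ with $U_i>0$, put
$$\psi_i=\frac{uU_i}{d'_\ell\Pr[F_\ell\text{ absorbs }v]} .$$
By (10), $\psi_i\le1$.

Fix $\ell$, $F$ and $e\in F$. The search can return $e$ for at most one vertex $v$, namely the leader of the class of $\Pi_\ell(S)$ that contains the tail of $e$. Put $\psi(\ell,F,e)=\psi_{(\ell,v)}$ if $U_{(\ell,v)}>0$, the forest $F$ absorbs $v$, and the search returns $e$. Put $\psi(\ell,F,e)=0$ otherwise. Then
$$\psi(\ell,F,e)\le\mathbf 1[e\in S],\qquad uU(1-p_2)=\sum_\ell d'_\ell\,\mathbb E\sum_{e\in F_\ell}\psi(\ell,F_\ell,e).$$
Consequently, $\lambda$ times the function (9) equals
$$\sum_{e\in S\setminus Y}\Big(\lambda c_e-\sum_\ell d_\ell f_\ell(e)\Big)+\sum_\ell d'_\ell\,\mathbb E\sum_{e\in F_\ell}\big(\mathbf 1[e\in S]-\psi(\ell,F_\ell,e)\big)+\big(uU-(1-\varepsilon)D\big)(1-p_2).$$

The first term is linear in the attack, with nonnegative coefficients by (2). The third is a nonnegative multiple of a probability observed in the test.

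For the second term, Alice samples $\ell$, $F_\ell$ and $e$, and names $\ell$, $e$ and the tail of $e$. Bob says whether $e\in S$ and names the leader $v$. The players determine $U_{(\ell,v)}$ and, if needed, run the search. Alice then knows the nonnegative summand and outputs it with the appropriate scaling. ∎

### Proof of Theorem 1

Alice privately samples the forest $T$ of Lemma 3. She maintains a set $S_0\subseteq T\cap S$, initially empty. The ends of its edges are called *terminals*. For each pair of terminals, Bob tells her the first level $\ell$, if any, at which they are together in $\Pi_\ell(S)$.

Her guess is defined as follows. For $K\in\mathcal K_\ell$, call the components of $T[K]\setminus S_0$ the *pieces* of $K$. To obtain $\mathcal C_\ell$, merge two pieces of the same cluster whenever they contain terminals that are together in $\Pi_\ell(S)$, and take the transitive closure. These partitions refine the clusters and become coarser with $\ell$, so they form a guess.

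**Claim 2.** *From a discrepancy $(\ell,u,v)$, the players can find an edge of $(T\cap S)\setminus S_0$.*

*Proof.* Bob reveals how $\Pi_\ell(S)$ partitions the set consisting of $u$, $v$ and the terminals. Let $K$ be the cluster containing $u$ and $v$. We show that two of these vertices lie in one piece of $K$ but are separated in $\Pi_\ell(S)$.

Suppose not. If $u$ and $v$ are together in $\mathcal C_\ell$, the chain of merges that joins them shows that they are together in $\Pi_\ell(S)$. Conversely, suppose that they are together in $\Pi_\ell(S)$. Either they lie in one piece, or each of their two pieces contains a terminal. In the latter case these terminals are together in $\Pi_\ell(S)$, so the pieces were merged. Both conclusions contradict the definition of a discrepancy.

Binary search along the path that joins the two separated vertices within their piece finds an edge whose ends are separated in $\Pi_\ell(S)$. This edge lies in $E_\ell$ and in $T\setminus S_0$, so it belongs to $(T\cap S)\setminus S_0$. This proves the claim.

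The players perform $\tau=\lceil24h^2/\varepsilon^2\rceil$ rounds. In each round they test the current guess by Proposition 2. If a discrepancy is found, they add one edge to $S_0$ by Claim 2. There are at most $2\tau$ terminals, so the total number of bits is
$$O\big(\tau^2\log N+\tau\log N\log(N/\varepsilon)\big)=O(\varepsilon^{-4}\log^5N).$$

Let $p^{(j)}$ be the probability that round $j$ finds a discrepancy, and let $S_0$ now denote the final set. Since $\sum_jp^{(j)}=\mathbb E|S_0|$,
$$\Big(1+\frac{2B}{\sigma\tau}\Big)c(S)-B=\frac1\tau\sum_{j=1}^\tau\Big(c(S)-B\big(1-p^{(j)}\big)\Big)+\frac B\tau\,\mathbb E\big|(T\cap S)\setminus S_0\big|+\frac B\tau\Big(\frac2\sigma c(S)-\mathbb E|T\cap S|\Big).$$

Every term on the right can be computed with $O(\varepsilon^{-4}\log^5N)$ bits.

- For the $j$th term of the sum, run $j-1$ rounds and then compute the function of Proposition 2 for the current guess.
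- For the middle term, run all rounds and then ask about a random edge of $T\setminus S_0$.
- The last term is linear in the attack, with nonnegative coefficients by Lemma 3.

Since $2B/(\sigma\tau)\le\varepsilon$, the function $(1+\varepsilon)c(S)-B$ can be computed as well. It is a positive multiple of $M_\gamma$ for
$$\gamma=\frac{2(1+\varepsilon)}{1-3\varepsilon}\le2+10\varepsilon .$$
Lemma 1 completes the proof. ∎

### Proof of Lemma 4

The $\nu$ vertices $(i,z_i)$ of $H$ have total degree $\Delta\nu$, and they span $(1-\varphi(z))\Delta\nu/2$ edges. Subtracting gives (5).

An attack containing an apex edge costs at least $\Delta\nu$. Any other feasible attack splits $W$ into at least $\nu+1$ components. By the eigenvalue bound, at least
$$(\Delta-2\sqrt\Delta)\,|X|\,\big(1-|X|/(q\nu)\big)$$
edges of $H$ leave any set $X\subseteq W$.

If the largest component has at least $\nu$ vertices, then both it and its complement have at least $\nu$ vertices. Its boundary therefore has at least $(\Delta-2\sqrt\Delta)(1-1/q)\nu$ edges. Otherwise all components have fewer than $\nu$ vertices. Summing over them gives at least $\frac12(\Delta-2\sqrt\Delta)(1-1/q)q\nu$ edges between components. Both bounds are at least $(1-\theta)\Delta\nu$. ∎

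### Proof of Proposition 3

Let $\rho\in(0,1)$ be a constant, chosen below. For $u,v\in W$, put $P(u,v)=\rho^{\operatorname{dist}_H(u,v)}$ if this distance is at most $\kappa$, and $P(u,v)=0$ otherwise. Let
$$C=(1-\rho)\,\mathrm{Id}+\rho P .$$
We first show that the principal submatrix of $C$ on $X=I\times\Sigma$ is positive semidefinite.

Let $H_X$ be the subgraph of $H$ formed by $X$ and all paths of length at most $\kappa$ between vertices of $X$. The girth exceeds $2\kappa$, so a non-backtracking walk of length at most $\kappa$ is determined by its ends. Hence $H_X$ has at most $\kappa|X|^2\le\nu^{3\delta_0}$ vertices.

Let $A_j(u,v)$ count the non-backtracking walks of length $j$ from $u$ to $v$ in $H_X$. Such a walk is determined by its ends and every $\kappa$th vertex. So, for sufficiently small $\delta_0$,
$$A_j(u,v)\le\nu^{3\delta_0j/\kappa}\le\rho^{-j/2}.$$
The series $A(\xi)=\sum_j\xi^jA_j$ thus converges uniformly for $0\le\xi\le\rho$.

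Let $\mathrm{Deg}$ be the degree matrix of $H_X$. The usual recurrences for non-backtracking walks are $A_1^2=A_2+\mathrm{Deg}$ and $A_jA_1=A_{j+1}+A_{j-1}(\mathrm{Deg}-\mathrm{Id})$ for $j\ge2$. They give
$$A(\xi)\big(\mathrm{Id}-\xi A_1+\xi^2(\mathrm{Deg}-\mathrm{Id})\big)=(1-\xi^2)\,\mathrm{Id}.$$
So the symmetric matrix $A(\xi)$ is nonsingular on $[0,\rho]$. Since $A(0)=\mathrm{Id}$, continuity shows that $A(\rho)$ is positive definite.

On $X\times X$, the terms of $A(\rho)$ with $j\le\kappa$ sum to $P$. The remaining terms contribute at most $\rho^{\kappa/2}/(1-\sqrt\rho)$ to each entry. For small $\delta_0$ and large $\nu$, this is at most $(1-\rho)/|X|$. So the restriction of $P$ to $X$ has smallest eigenvalue at least $-(1-\rho)$, and the restriction of $C$ is positive semidefinite.

Take a centered Gaussian vector on $I\times\Sigma$ with covariance $C$. Let $z_i$ be the label of its largest coordinate in $\{i\}\times\Sigma$. This defines $\mu_I$, and property 1 is immediate.

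Distinct vertices of $\{i\}\times\Sigma$ are at distance at least the girth of $H_0$. Their coordinates are therefore independent, and $z_i$ is uniform. If $i$ and $j$ are not close, all covariances between their coordinates vanish. This gives property 2.

For an edge $ij$ of $H_0$, matched coordinates differ by a Gaussian of variance $2-2\rho^2$. For any $\omega>0$, the edge is violated only if the two largest coordinates at $i$ are within $2\omega$ of each other, or some matched pair differs by more than $\omega$. Choose $\omega$ small and then $\rho$ close to 1, both depending only on $q$ and $\theta$. This gives property 3. ∎

### Proof of Proposition 4

Write $\Phi(A)$ for the expectation in the statement, with $A'$ fixed. Define $\pi\alpha$ by $(\pi\alpha)_{\pi(i)}=\alpha_i$, so that $\chi_\alpha(z)=\chi_\alpha(a)\chi_{\pi\alpha}(y)$. With $A_\pi=\{a:(\pi,a)\in A\}$,
$$\Phi(A)=\mathbb E_\pi\sum_\alpha\hat\Psi(\alpha)\,\hat{\mathbf 1}_{A_\pi}(\alpha)\,\hat{\mathbf 1}_{A'}(\pi\alpha).$$
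Since $|\hat\Psi(\alpha)|\le1$, the Cauchy–Schwarz inequality and Parseval's identity give
$$|\Phi(A)|\le\sqrt{\Pr[A]}. \tag{11}$$

**Step 1: decomposition.** A *cylinder on* $J\subseteq[\nu]$ is a nonempty event that prescribes $\pi(i)$ and $a_i$ for all $i\in J$.

Suppose $\Pr[A]\ge2^{-t}$. Among the cylinders $Z$ with $\Pr[A\mid Z]\ge2^{|J|}\Pr[A]$, choose one with $|J|$ largest. Put $\bar u=\Pr[A\mid Z]$. Then $|J|\le t$ and $\bar u\ge2^{-t}$. Let $I$ be any set of $k$ indices outside $J$. Maximality, followed by averaging over the values of $a$ on $I$, gives
$$\Pr\big[A\mid Z,\ \pi|_I\big]\le2^k\bar u. \tag{12}$$

We will show that
$$\Phi(A\cap Z)\ge-2^{1-t}\Pr[A\cap Z]. \tag{13}$$
We then remove $A\cap Z$ from $A$ and repeat until the remainder has probability below $2^{-t}$. By (11) and (13), the original set satisfies $\Phi(A)\ge-2^{1-t}-2^{-t/2}$, as required.

**Step 2: conditioning.** Condition on $Z$ and on the values of $y$ on $\pi(J)$. This fixes $z$ on $J$, say to $\zeta$. The remaining parts of $\pi$, $a$ and $y$ are independent and uniform.

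Let $u_\pi$ and $v$ be the indicator functions of $A_\pi$ and $A'$ on the remaining coordinates, with means $\bar u_\pi$ and $\bar v$. Note that $\mathbb E_\pi\bar u_\pi=\bar u$. The conditional expectation is
$$\Theta=\mathbb E_\pi\sum_\alpha\psi(\alpha)\,\hat u_\pi(\alpha)\,\hat v(\pi\alpha),\qquad\psi(\alpha)=\sum_{\operatorname{supp}\beta\subseteq J}\hat\Psi(\alpha+\beta)\,\chi_\beta(\zeta),$$
where $\alpha$ is supported outside $J$. To prove (13), it suffices to show that $\Theta\ge-2^{1-t}\bar u$.

Call a set of indices outside $J$ *linked* if each of its elements is close to an element of $J$ or to another element of the set. The coefficients $\psi(\alpha)$ have three properties.

- We always have $|\psi(\alpha)|\le q^t$.
- By property 2 of Proposition 3, $\psi(\alpha)=0$ unless $|\alpha|\le2t$ and $\operatorname{supp}\alpha$ is linked.
- If $|\alpha|\le t$, then $\psi(\alpha)$ is $q^{|J|}$ times the mean of $\chi_\alpha(z)\mathbf 1[z_J=\zeta]$ under $\mu_{J\cup\operatorname{supp}\alpha}$. Hence $|\psi(\alpha)|\le\psi(0)$.

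Let $\Theta_k=\mathbb E_\pi\sum|\hat u_\pi(\alpha)\hat v(\pi\alpha)|$, where the sum is over all $\alpha$ whose support is linked and has size $k$. Then
$$\Theta\ge\psi(0)\Big(\bar u\bar v-\sum_{k=1}^t\Theta_k\Big)-q^t\sum_{k=t+1}^{2t}\Theta_k. \tag{14}$$

**Step 3: linked sets are rare.** Let $1\le k\le2t$, and consider the closeness graph on a linked set of size $k$. Each component with no element close to $J$ has at least two elements. List one element of each such component first. The list can then be completed so that every element after the first $\lfloor k/2\rfloor$ is close to $J$ or to an earlier element.

There are therefore at most $\nu^{k/2}(6t\nu^{1/10})^k$ linked sets of size $k$. There are at least $(\nu/4t)^k$ sets of size $k$ outside $J$. So the fraction $p_k$ that are linked satisfies
$$p_k\le\big(24t^2\nu^{-2/5}\big)^k. \tag{15}$$

**Step 4: the Fourier estimate.** Put $s=(b+1)t$. Bonami's inequality states that $\|P\|_s\le(s-1)^{j/2}\|P\|_2$ for every polynomial $P$ of degree at most $j$ on the Boolean cube (O'Donnell 2014, Chapter 9).

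Let $f$ be an indicator function with mean $\bar f$, and let $P$ be its projection onto the characters with $|\alpha|=k$. This projection has degree at most $bk$. Hölder's inequality gives $\|P\|_2^2=\mathbb E[fP]\le\bar f^{\,1-1/s}\|P\|_s$. Hence
$$\Big(\sum_{|\alpha|=k}\hat f(\alpha)^2\Big)^{1/2}\le s^{bk/2}\bar f^{\,1-1/s}\le2s^{bk/2}\big(\bar f+2^{-s}\big). \tag{16}$$

Let $\omega_\pi=\bar u_\pi+2^{-s}$, and let $V_\pi=\sum\hat v(\pi\alpha)^2$, summed over the same $\alpha$ as in $\Theta_k$. We have $\mathbb E\,\omega_\pi\le2\bar u$. The term $\hat v(\pi\alpha)^2$ depends only on the restriction of $\pi$ to $\operatorname{supp}\alpha$. So (12) gives
$$\mathbb E[\omega_\pi V_\pi]\le2^{k+1}\bar u\,\mathbb E[V_\pi]=2^{k+1}\bar u\,p_k\sum_{|\beta|=k}\hat v(\beta)^2 .$$

Using the Cauchy–Schwarz inequality twice, together with (15) and (16), we obtain
$$\Theta_k\le2s^{bk/2}\,\mathbb E\big[\omega_\pi\sqrt{V_\pi}\big]\le2s^{bk/2}\sqrt{\mathbb E[\omega_\pi]\,\mathbb E[\omega_\pi V_\pi]}\le8\bar u\,\big(\bar v+2^{-s}\big)\,\xi^k,$$
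where $\xi=7s^bt\,\nu^{-1/5}$. By the choice of $\delta_1$, we have $\xi\le1/(32q)$ for large $\nu$.

It follows that $\sum_{k=1}^t\Theta_k\le\bar u(\bar v+2^{-s})$. Since $0\le\psi(0)\le q^t$, the first term of (14) is at least $-q^t2^{-s}\bar u=-2^{-t}\bar u$. The second term is at least $-32q^t\xi^{t+1}\bar u\ge-2^{-t}\bar u$. This proves (13). ∎

### Proof of Theorem 2

Let $R$ be the nonnegative rank of $M_{2-\varepsilon}$. Since $\varepsilon=6\theta$, Lemma 4 gives
$$\frac{\mathrm{OPT}(c^{\pi,a})}{2-\varepsilon}\ge\frac{\Delta\nu}{2}\cdot\frac{1-\theta}{1-3\theta}\ge\frac{\Delta\nu}{2}(1+2\theta).$$
By (5), after rescaling and adding one nonnegative term, we can write
$$\varphi(z)-2\theta=\sum_{j=1}^{R+1}u_j(\pi,a)\,v_j(y),\qquad u_j,v_j\ge0 .$$

Each product is at most 1, so we may scale the factors to take values in $[0,1]$. Each factor is then an average of indicator functions. Multiply by $\Psi(z)$ and take expectations. By (6) and Proposition 4,
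$$-\theta\ge-3(R+1)\,2^{-t/2}.$$
Thus $R+1\ge\theta\,2^{t/2}/3$. Since $t=\lfloor\nu^{\delta_1}\rfloor$ and $n=q\nu+1$, Lemma 1 proves the theorem for every $\delta<\delta_1$. ∎

### Proofs of Corollaries 1 and 2

For Corollary 1, delete the apex and put $k=\nu+1$. Each $S_y$ is a $k$-cut of the complete graph on $W$, and the proof of Lemma 4 bounds the cost of every $k$-cut. The preceding proof applies without change.

For Corollary 2, fix $\delta<\delta_1$ and a formulation of size $R'\le2^{n^\delta}$. Suppose that every $c\ge0$ has a tree of depth at most $n^\delta$ whose leaves all have value at least $\mathrm{OPT}(c)/(2-\varepsilon)$.

A leaf fixes at most $n^\delta$ variables, so there are at most $(2m+1)^{n^\delta}$ possible leaves. On the feasible attacks that reach a given leaf, duality expresses $M_{2-\varepsilon}(c,\cdot)$ as a nonnegative combination of the $R'$ slacks and the constant 1. Multiplying by the indicator of the leaf and summing over the leaves shows that $M_{2-\varepsilon}$ has nonnegative rank at most
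$$(R'+1)(2m+1)^{n^\delta}.$$
For large $n$, this contradicts the rank bound in the proof of Theorem 2. ∎

## References

Bazzi A, Fiorini S, Huang S, Svensson O (2018) Small extended formulation for knapsack cover inequalities from monotone circuits. *Theory of Computing* 14(14):1–29.

Beimel A, Weinreb E (2006) Monotone circuits for monotone weighted threshold functions. *Information Processing Letters* 97(1):12–18.

Benczúr AA, Karger DR (2015) Randomized approximation schemes for cuts and flows in capacitated graphs. *SIAM Journal on Computing* 44(2):290–319.

Braun G, Fiorini S, Pokutta S, Steurer D (2015) Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research* 40(3):756–772.

Chan SO, Lee JR, Raghavendra P, Steurer D (2016) Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM* 63(4), Article 34.

Charikar M, Makarychev K, Makarychev Y (2009) Integrality gaps for Sherali–Adams relaxations. *Proceedings of STOC*, 283–292.

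Chekuri C, Guha S, Naor J (2006) The Steiner $k$-cut problem. *SIAM Journal on Discrete Mathematics* 20(1):261–271.

Chekuri C, Quanrud K, Xu C (2020) LP relaxation and tree packing for minimum $k$-cut. *SIAM Journal on Discrete Mathematics* 34(2):1334–1353.

Edmonds J (1970) Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, 69–87 (Gordon and Breach).

Faenza Y, Fiorini S, Grappe R, Tiwary HR (2015) Extended formulations, nonnegative factorizations, and randomized communication protocols. *Mathematical Programming* 153(1):75–94.

Fiorini S, Huynh T, Weltge S (2021) Strengthening convex relaxations of 0/1-sets using Boolean formulas. *Mathematical Programming* 190:467–482.

Frederickson GN, Solis-Oba R (1999) Increasing the weight of minimum spanning trees. *Journal of Algorithms* 33(2):244–266.

Gavinsky D, Kempe J, Kerenidis I, Raz R, de Wolf R (2008) Exponential separation for one-way quantum communication complexity, with applications to cryptography. *SIAM Journal on Computing* 38(5):1695–1708.

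Göös M, Lovett S, Meka R, Watson T, Zuckerman D (2016) Rectangles are nonnegative juntas. *SIAM Journal on Computing* 45(5):1835–1869.

Karchmer M, Wigderson A (1990) Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics* 3(2):255–265.

Karger DR (2000) Minimum cuts in near-linear time. *Journal of the ACM* 47(1):46–76.

Kothari PK, Meka R, Raghavendra P (2017) Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *Proceedings of STOC*, 590–603.

Linhares A, Swamy C (2017) Improved algorithms for MST and metric-TSP interdiction. *Proceedings of ICALP*, 32:1–32:14.

Littlestone N (1989) From on-line to batch learning. *Proceedings of COLT*, 269–284.

Lubotzky A, Phillips R, Sarnak P (1988) Ramanujan graphs. *Combinatorica* 8(3):261–277.

Luo J, Wang C, Wang C, Yu W (2026) Two $(2+\epsilon)$-approximation algorithms for minimum spanning tree interdiction. arXiv:2611.24526.

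Manurangsi P (2018) Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis. *Algorithms* 11(1):10.

Marcus AW, Spielman DA, Srivastava N (2015) Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics* 182(1):307–325.

Martin RK (1991) Using separation algorithms to generate mixed integer model reformulations. *Operations Research Letters* 10(3):119–128.

Naor J, Rabani Y (2001) Tree packing and approximating $k$-cuts. *Proceedings of SODA*, 26–27.

O'Donnell R (2014) *Analysis of Boolean Functions* (Cambridge University Press).

Ostrovsky R, Rabani Y, Siman Tov Y (2025) Budget and profit approximations for spanning tree interdiction. *Proceedings of APPROX/RANDOM*. arXiv:2507.19178.

Wei N, Walteros JL, Mahdavi Pajouh F (2021) Integer programming formulations for minimum spanning tree interdiction. *INFORMS Journal on Computing* 33(4):1461–1480.

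Weninger N, Fukasawa R (2024) Interdiction of minimum spanning trees and other matroid bases. arXiv:2407.14906.

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43(3):441–466.

Zenklusen R (2015) An $O(1)$-approximation for minimum spanning tree interdiction. *Proceedings of FOCS*, 709–728.
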